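# Bounding Cyclic Codes with Periodic Zeros by Short Recurrences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-zero-locator bound of Zeh and Bezzateev divides the length of a periodic pattern of zeros by the minimum distance of a second cyclic code. We prove a bound in which this distance does not appear. Suppose that a cyclic code has length coprime to $m$, and that its defining set contains an $m$-periodic pattern spanning $r$ copies of a run of $s\ge2$ zeros. Then $d\ge r+1+(s-1)\lceil r/\kappa\rceil$, where $\kappa$ is determined by linear recurrences of order at most $s/2$ on intervals shorter than one period.

The same theorem limits what locator codes can achieve. In every positive characteristic, over growing alphabets, we construct codes of length $n$ for which the new bound is linear in $n$, while every non-zero-locator code gives $O(n^{1/2+\varepsilon})$. Over every fixed field with at least eight elements, we give codes of unbounded distance for which no locator code gives more than 4.

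## I. Introduction

The zeros of a cyclic code are easy to read off, but its minimum distance is not. Most lower bounds therefore look for a pattern in the defining set.

The BCH bound [1], [2] needs one run of zeros. The Hartmann–Tzeng (HT) bound [3] obtains $d\ge r+s$ from $r$ equally spaced runs of length $s$. Other patterns were treated by Roos [4], Boston [5], Betti and Sala [6], Piva and Sala [7], and Qiu, Fang and Fu [8]. The shifting method of van Lint and Wilson [9] is a general search procedure.

Zeh and Bezzateev [10], [11], building on [12], fill the holes of a periodic pattern with the zeros of a *non-zero-locator code* of distance $d_\ell$. A pattern of length $\mu-1$ then gives $d\ge\mu/d_\ell$. Two HT-like refinements appear in [13]. We ask how far the denominator $d_\ell$ can be lowered.

For long patterns, the optimal denominator is the best non-zero-locator bound *for the locator code itself*. This duality is simple, but it involves a supremum over codes of all lengths. Our main theorem bounds that supremum by a *local ratio* $\kappa$, up to a factor of at most $m/s$. It is therefore strongest when one run of zeros fills a fixed fraction of the period. If the holes form a Cantor set, then $\kappa$ stays bounded, although $d_\ell$ can be a power of $m$. With the roles of the two codes exchanged, the theorem gives an upper limit for all locator codes at once.

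We split the spectrum of a codeword into several sequences, as in Feng–Tzeng decoding [14], and count degrees of rational functions, as in [10]. Lemma 1 is an elementary counterpart of Reider's method [15] on $\mathbb P^1\times\mathbb P^1$. Lemma 2 is a Newton polygon argument in the spirit of Turán's power sum estimates [16]. The use of Cantor sets was suggested by fractal uncertainty principles [17].

Section II fixes notation, and Section III proves the main theorem. Section IV treats the optimal locator code. Section V contains the constructions, and Section VI lists what remains open.

## II. Preliminaries

Let $p$ be a prime and $\mathbb F$ the algebraic closure of $\mathbb F_p$. All codes are nonzero, are defined over finite subfields of $\mathbb F$, and have length coprime to $p$. Let $\mathcal C$ be a cyclic code of length $n$ and minimum distance $d$, and let $\alpha\in\mathbb F$ have order $n$. We regard the defining set
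$$D_{\mathcal C}=\{j\in\mathbb Z: c(\alpha^j)=0\text{ for all }c\in\mathcal C\}$$
as an $n$-periodic set. Half-open intervals $[a,b)$ consist of integers.

Sequences are indexed by $\mathbb Z$. A polynomial $\sum_uF_ux^u$ *annihilates* $T$ if $\sum_uF_uT_{u+v}=0$ for all $v$. The *order* $t(T)$ is the least degree of a nonzero annihilating polynomial. A nonzero sequence of order $t$ has at most $t-1$ consecutive zeros.

**Definition 1 (Admissible Sequence).** A sequence is *$m$-admissible* if it has the form
$$S_j=\sum_{i=1}^wc_iX_i^j,\qquad w\ge1,\tag{1}$$
with $c_i\in\mathbb F^*$ and distinct $X_i\in\mathbb F^*$ whose multiplicative orders are coprime to $m$.

These are exactly the sequences $c(\alpha^{e+j})$, where $c$ is a nonzero word whose length is coprime to $m$. The order of (1) is the weight $w$ of that word [18].

**Definition 2 (Reach).** Let $H\ne\mathbb Z$ be an $m$-periodic set. The *reach* $\mu_H(T)$ of a sequence $T$ is the supremum of $|J|+1$ over all integer intervals $J$ such that $T$ vanishes on $J\setminus H$. We put
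$$\zeta(H)=\sup\{\mu_H(T)/t(T): T\text{ is }m\text{-admissible}\}.$$

A cyclic code $\mathcal L$ of length $n_\ell$ coprime to $n$ is a non-zero-locator code of $\mathcal C$ if
$$c(\alpha^{e+j})\,a(\beta^j)=0\qquad(c\in\mathcal C,\ a\in\mathcal L,\ 0\le j\le\mu-2),$$
where $\beta$ has order $n_\ell$. Thus $\zeta(D_{\mathcal C})$, taken with period $n$, is the supremum of $\mu/d_\ell$ over all locator codes, of any length and over any extension field.

**Theorem 1 (Non-Zero-Locator Bound, [10]).** $d\ge\zeta(D_{\mathcal C})$.

For $r$ runs of $s<m$ zeros with spacing $m$, the Reed–Solomon locator code of [10] gives
$$d\ge r+1+\left\lceil\frac{(s-1)r}{m-s+1}\right\rceil.\tag{2}$$
In the notation of [10], $r=d_0-1$ and $s=\nu+1$.

The two bounds of [13] have the forms $\lceil\delta/d_\ell+\nu/d_\ell\rceil$ and $\lceil\delta/d_\ell+\nu\rceil$. Unless the locator vanishes on the whole window, their hypotheses make each summand at most $\zeta(D_{\mathcal C})$. Both are then at most $\lceil2\zeta(D_{\mathcal C})\rceil$.

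**Theorem 2 (Roos Bound for Progressions, [4]).** Let $U$ and $\bar V$ be arithmetic progressions modulo $n$ with differences coprime to $n$. If $\emptyset\ne V\subseteq\bar V$, $|\bar V|-|V|<|U|$ and $U+V\subseteq D_{\mathcal C}$, then $d\ge|U|+|V|$.

The case $V=\bar V$ is the HT bound.

## III. The Local Ratio

Let $H$ be a nonempty $m$-periodic set, whose elements we call *holes*. Let $s\ge2$ satisfy $[0,s)\cap H=\emptyset$. This run need not be maximal. For $r\ge1$, the *pattern with $r$ runs* is
$$W_r=[0,m(r-1)+s)\setminus H.$$

**Definition 3 (Local Ratio).** The *local ratio* of $H$ with respect to $s$ is
$$\kappa=\max\{\mu_H(T)/t(T): T\text{ a sequence over }\mathbb F,\ 1\le t(T)\le s/2\}.$$

Here $T$ need not be admissible. Let $T$ have order $t\le s/2$ and vanish on $J\setminus H$. If $T$ vanishes on all of $J$, then $|J|+1\le t$. Otherwise, let $j'\le j''$ be its first and last nonzero positions in $J$. Successive nonzero positions differ by at most $t$. Hence $j'$ and $j''$ lie in the same translate of $[s,m)$ by a multiple of $m$, and
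$$|J|+1\le2t+j''-j'\le2t+m-s-1<m.\tag{3}$$
So only intervals shorter than one period matter. From (3), and from the constant sequence, we get
$$2\le\kappa\le m-s+1.$$

Now let $S$ be an $m$-admissible sequence (1) that vanishes on $W_r$. The elements $Y_i=X_i^m$ are distinct. Put $K=\mathbb F(y)$ and define the polynomials
$$\Lambda(y)=\prod_{i=1}^w(y-Y_i),\qquad P_j(y)=\Lambda(y)\sum_{i=1}^w\frac{c_iX_i^j}{y-Y_i}.$$
They satisfy
$$P_j(Y_i)=P_0(Y_i)X_i^j\ne0,\qquad P_{j+m}=yP_j-S_j\Lambda.\tag{4}$$
The expansion $P_j/\Lambda=\sum_{k\ge0}S_{j+mk}\,y^{-k-1}$ shows that
$$\deg P_j\le\begin{cases}w-r-1,&j\in[0,s),\\ w-r,&j\in[s,m+s)\setminus H.\end{cases}\tag{5}$$

We first show that, if $w$ is small, $P_0,\dots,P_{s-1}$ satisfy a short recurrence over $K$. We then continue this recurrence across the holes into the next period, where it contradicts (4).

**Lemma 1 (Short Recurrence).** Suppose that $2w<(r+1)(s+1)$. Then there is a polynomial $F(x,y)=\sum_{u=0}^\rho F_u(y)x^u$ with $1\le\rho\le s/2$, $F_0F_\rho\ne0$ and $\gcd(F_0,\dots,F_\rho)=1$, such that
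$$\sum_{u=0}^\rho F_uP_{u+v}=0\qquad(0\le v<s-\rho).\tag{6}$$
Moreover, $F(X_i,Y_i)=0$ for all $i$, and $b=\deg_yF$ satisfies
$$w\ge\rho(r+1)+(s+1-2\rho)b.\tag{7}$$

*Proof.* Let $\rho$ be minimal such that (6) has a nonzero solution over $K$. Counting unknowns gives $2\rho\le s+1$, and $P_0\ne0$ gives $\rho\ge1$. Scale the solution so that the $F_u$ are coprime polynomials.

By minimality, the matrix
$$\mathbf M=(P_{u+v})_{0\le u<\rho,\ 0\le v\le s-\rho}$$
has rank $\rho$. Let $\mathbf N$ have the same $s+1-\rho$ columns, and let its rows be the coefficient vectors of $x^iF$ for $0\le i\le s-2\rho$. These $s+1-2\rho$ rows are independent, so by (6) they span the kernel of $\mathbf M$. By the duality of maximal minors, there is $\gamma\in K^*$ such that each maximal minor of $\mathbf M$ is $\pm\gamma$ times the complementary minor of $\mathbf N$. An empty minor is 1.

By (4), $\mathbf M(Y_i)$ has rank one for each $i$. Hence $\Lambda^{\rho-1}$ divides every maximal minor of $\mathbf M$. For every $y_0\in\mathbb F$ we have $F(x,y_0)\ne0$, so $\mathbf N(y_0)$ has full rank. The maximal minors of $\mathbf N$ are therefore coprime, and $\gamma$ is a polynomial multiple of $\Lambda^{\rho-1}$.

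The coefficient of $y^b$ in $F$ is also a nonzero polynomial in $x$. So some maximal minor of $\mathbf N$ has degree $(s+1-2\rho)b$. Comparing degrees with (5), we obtain
$$(\rho-1)w+(s+1-2\rho)b\le\rho(w-r-1),$$
which is (7).

Together with the hypothesis, (7) gives $2\rho\le s$ and $2b<r+1$. Evaluating (6) with $v=0$ at $Y_i$ gives $F(X_i,Y_i)=0$.

Finally, suppose that $F_\rho=0$ or $F_0=0$. Then $G=F$ or $G=F/x$, respectively, has $x$-degree less than $\rho$ and vanishes at all $(X_i,Y_i)$. For $0\le v\le s-\rho$, the polynomial $\sum_uG_uP_{u+v}$ has $w$ roots and degree at most $b+w-r-1<w$. It is therefore zero, contrary to the minimality of $\rho$. ∎

On $K$ we use the absolute values $|f|_{y_0}=2^{-\operatorname{ord}_{y_0}f}$ for $y_0\in\mathbb F$, and $|f|_\infty=2^{\deg f}$. Logarithms are to base 2.

**Lemma 2 (Growth Across Holes).** Fix one of these absolute values. Let $F\in K[x]$ have degree $\rho\le s/2$ and $F_0\ne0$, and put $M=\max_u|F_u|/|F_\rho|$. Let $T$ be a sequence over $K$ annihilated by $F$. If $j\ge s$, $R>0$ and $|T_u|\le R$ for all $u\in[0,j)\setminus H$, then
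$$|T_j|\le RM^\kappa.$$

*Proof.* Assume $T\ne0$, and extend the absolute value to a splitting field of $F$. The residue field is still $\mathbb F$, because $\mathbb F$ is algebraically closed. Write $F=F_\rho\prod_lF^{(l)}$, where $F^{(l)}$ is monic of degree $t_l$, all its roots have absolute value $2^{\sigma_l}$, and the $\sigma_l$ are distinct. Gauss's lemma gives
$$\log M=\sum_{\sigma_l>0}t_l\sigma_l.$$

The factors are coprime, so $T=\sum_lT^{(l)}$ with $T^{(l)}$ annihilated by $F^{(l)}$. Discard the components that are zero. Let $\xi_l$ be a root of $F^{(l)}$. The sequence $\xi_l^{-u}T_u^{(l)}$ is annihilated by a monic polynomial of degree $t_l$ whose roots are units. Its recurrence has integral coefficients in both directions, so the sequence has a term $a_l$ of largest absolute value. The residues of $a_l^{-1}\xi_l^{-u}T^{(l)}_u$ form a nonzero sequence $\bar T^{(l)}$ over $\mathbb F$ of order at most $t_l$.

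For real $z$, define
$$\varphi(z)=\max_l\,(\log|a_l|+\sigma_lz).$$
Let $I_l$ be the open real interval on which the $l$-th term is the unique maximum. These intervals cover all but finitely many real numbers. For every integer $u$ we have $\log|T_u|\le\varphi(u)$, with equality if $u\in I_l$ and $\bar T^{(l)}_u\ne0$.

Consider an open real interval $I\subseteq(-1,j)$ on which $\varphi>\log R$. Then $\bar T^{(l)}$ vanishes at all integers of $I\cap I_l$ outside $H$. An open interval of length $\lambda$ contains at least $\lambda-1$ integers. Therefore
$$\operatorname{length}(I\cap I_l)\le\mu_H(\bar T^{(l)})\le\kappa t_l.\tag{8}$$
If $I$ contains no holes, this length is even at most $t_l$. Since $\sum_lt_l<s+1$, we cannot have $\varphi>\log R$ on all of $(-1,s)$.

If $\varphi(j)\le\log R$, we are done. Otherwise there is a largest $z_0\in(-1,j)$ with $\varphi(z_0)=\log R$. Applying (8) to $I=(z_0,j)$ gives
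$$\varphi(j)-\log R=\sum_l\sigma_l\operatorname{length}(I\cap I_l)\le\kappa\log M.\qquad∎$$

**Lemma 3 (Continuation).** Let $F$ be as in Lemma 1, and suppose that $\kappa b<r$. Let $\tilde P$ be the sequence over $K$ that is annihilated by $F$ and agrees with $P$ on $[0,s)$. Then $\tilde P_j=P_j$ for all $j\in[0,m+s)\setminus H$.

*Proof.* The sequence $\tilde P$ exists by (6), since $F_0F_\rho\ne0$. We use induction on $j$. Let $j\in[s,m+s)\setminus H$, and assume the claim on $U=[0,j)\setminus H$. Put
$$E(y)=\prod_{y_0\in\mathbb F}(y-y_0)^{\lfloor\kappa\operatorname{ord}_{y_0}F_\rho\rfloor}.$$

Fix $y_0\in\mathbb F$, with local ring $\mathcal O\subset K$. As the $F_u$ are coprime, we have $M=|F_\rho|_{y_0}^{-1}$ in Lemma 2. Let $\Gamma$ be the $\mathcal O$-span of $\{x^u:u\in U\}$ in $K[x]/(F)$. It contains $1,\dots,x^{\rho-1}$, so it is free of rank $\rho$.

Let $\tau$ be a coordinate functional for a basis of $\Gamma$. The sequence $T_u=\tau(x^u)$ is annihilated by $F$ and takes values in $\mathcal O$ on $U$. Lemma 2 gives $\operatorname{ord}_{y_0}T_j\ge-\kappa\operatorname{ord}_{y_0}F_\rho$. Orders of vanishing are integers, so $ET_j\in\mathcal O$. This holds for every coordinate, and hence $Ex^j\in\Gamma$. Thus
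$$Ex^j=\sum_{u\in U}G_ux^u+FQ\tag{9}$$
with $G_u\in\mathcal O$ and $Q\in K[x]$. By Gauss's lemma, $Q\in\mathcal O[x]$.

Applying (9) to $\tilde P$ gives $E\tilde P_j=\sum_{u\in U}G_uP_u\in\mathcal O$. If $y_0=Y_i$, we also evaluate (9) at $(X_i,Y_i)$ and multiply by $P_0(Y_i)$. By (4), this shows that $EP_j$ and $\sum_uG_uP_u$ have the same value at $Y_i$.

Since $y_0$ was arbitrary, $E(\tilde P_j-P_j)$ is a polynomial that vanishes at $Y_1,\dots,Y_w$. By (5) and Lemma 2 at infinity,
$$\deg(\tilde P_j-P_j)\le w-r+\kappa(b-\deg F_\rho).$$
Also $\deg E\le\kappa\deg F_\rho$. The polynomial thus has degree at most $w-r+\kappa b<w$, and it is zero. ∎

We can now prove the main theorem.

**Theorem 3 (Minimum Distance).** Let $H$, $m$, $s$ and $\kappa$ be as above. Let $\mathcal C$ be a cyclic code of length $n$ with $\gcd(n,m)=1$. If $e+W_r\subseteq D_{\mathcal C}$ for some integer $e$, then
$$d\ge r+1+(s-1)\left\lceil\frac r\kappa\right\rceil.\tag{10}$$

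*Proof.* Put $b_0=\lceil r/\kappa\rceil$. Since $\kappa\ge2$, we have $2b_0\le r+1$. Suppose that a nonzero $c\in\mathcal C$ has weight $w<r+1+(s-1)b_0$. Then $2w<(r+1)(s+1)$, and Lemma 1 applies to $S_j=c(\alpha^{e+j})$. If $b\ge b_0$, then (7) would give
$$w\ge r+1+(s-1)b_0+(\rho-1)(r+1-2b_0),$$
contrary to our assumption. Hence $\kappa b<r$, and Lemma 3 applies.

For $j\in[0,s)$ we have $S_j=0$ and $j+m\notin H$. By Lemma 3 and (4),
$$\tilde P_{j+m}=P_{j+m}=yP_j=y\tilde P_j.$$
The sequence $\tilde P_{j+m}-y\tilde P_j$ is annihilated by $F$ and has $s\ge\rho$ consecutive zeros, so it vanishes identically. Thus both $F$ and $x^m-y$ annihilate $\tilde P\ne0$. This is impossible, because $x^m-y$ is irreducible over $K$ and $m>\rho$. ∎

Since $\kappa\le m-s+1$, the bound (10) contains both the HT bound and (2). For patterns with only short runs, other locator codes can still do better than (10).

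**Example 1 (Period 13).** Let $m=13$, $s=9$ and $H=\{9,10,12\}+13\mathbb Z$. One period, with holes written as $\square$, is
$$0,\,1,\,2,\,3,\,4,\,5,\,6,\,7,\,8,\,\square,\,\square,\,11,\,\square.$$
Sequences of order 1 have reach 3. By (3), sequences of order $t\ge3$ have reach at most $2t+3\le3t$. For order 2, reach 7 would require $T_8=T_{11}=T_{13}=0$. The zeros of such a sequence form a coset of a subgroup of $\mathbb Z$, so this would force $T=0$. Hence $\kappa=3$.

For $r=4$ and $13\nmid n$, Theorem 3 gives $d\ge21$. The HT bound for the four runs is 13. In characteristic 2, the locator code of length 13 with zeros $H$ has $d_\ell=4$, because no three 13th roots of unity sum to zero. It gives $52/4=13$.

## IV. The Optimal Non-Zero-Locator Code

The following operation amounts to taking the product with a repetition code.

**Lemma 4 (Stretching).** Let $\gcd(z,m)=1$ and $H'=\{j:e+zj\in H\}$. Let $T$ be $m$-admissible, and let $N\equiv z\pmod m$ be positive and coprime to $p$. Then there is an $m$-admissible sequence $S$ with $t(S)=Nt(T)$ and $\mu_H(S)\ge N\mu_{H'}(T)$.

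*Proof.* Put $S_{e+Nj}=T_j$, and let $S$ vanish elsewhere. If $T_j=\sum_ic_iX_i^j$, then
$$S_j=\frac1N\sum_i\ \sum_{\theta^N=X_i}c_i\theta^{j-e},$$
so $S$ is admissible of order $Nt(T)$. If $T$ vanishes outside $H'$ strictly between $j_0$ and $j_1$, then $S$ vanishes outside $H$ strictly between $e+Nj_0$ and $e+Nj_1$. ∎

In particular, $\zeta(D_{\mathcal C})$ does not depend on the choice of $\alpha$.

Let $\delta_H(r)$ be the least minimum distance of a cyclic code in characteristic $p$ whose length is coprime to $m$ and whose defining set contains a translate of $W_r$. This is the best bound that the pattern can imply.

**Theorem 4 (Optimal Denominator).** For $H$, $m$, $s$ and $\kappa$ as in Section III,
$$\lim_{r\to\infty}\frac{\delta_H(r)}{mr}=\frac1{\zeta(H)}\qquad\text{and}\qquad\zeta(H)\le\frac{m}{\kappa+s-1}\,\kappa.\tag{11}$$
If an $m$-admissible sequence attains the maximum in Definition 3, then also $\zeta(H)\ge\kappa$.

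*Proof.* Let $T$ be admissible, with order $t$ and reach $\mu$. The reach is finite by Theorem 3. Choose the least positive $N\equiv1\pmod{mp}$ with $N\mu\ge m(r+1)$. The sequence $S$ of Lemma 4, with $e=0$ and $z=1$, vanishes on a translate of $W_r$. It belongs to a word of weight $Nt$ and of length coprime to $m$. The cyclic code generated by this word shows that
$$\delta_H(r)\le Nt\le m(r+1)t/\mu+mpt.$$
Hence $\limsup\delta_H(r)/(mr)\le1/\zeta(H)$.

Theorem 3 gives $\delta_H(r)\ge r(\kappa+s-1)/\kappa$, which proves the inequality in (11). Definition 2 gives $\delta_H(r)\ge m(r-1)/\zeta(H)$, which proves the limit. The last claim is immediate from Definition 2. ∎

Theorem 4 can be read in two ways. First, let $H$ be the defining set of a locator code. For long patterns, $d_\ell$ can then be replaced by $\zeta(H)\le d_\ell$, and by nothing smaller. If the holes fill $[s,m)$, then $\kappa=\zeta(H)=m-s+1$. So the slope of (2) is optimal.

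Second, let $H$ be a translate of $D_{\mathcal C}$, with $m=n$. If $\mathcal C$ has $s\ge2$ consecutive non-zeros, then no locator code gives more than $\lceil n\kappa/s\rceil$.

**Example 2 (The Factor in (11) Is Needed).** Let $k\ge2$, $v\ge1$, $u\ge v+2$ and $m=ku-1$. The set $H=\{iu:0\le i<kv\}+m\mathbb Z$ has $k$ blocks of $v$ holes per period. They are separated by $u-v$ or $u-v-1$ positions. After a translation, $s=u-v$, and the argument for (3) gives $\kappa=v+1$. Lemma 4, applied to the constant sequence with $z=u$, and (11) give
$$kv+1\le\zeta(H)<k(v+1).$$

## V. Beating the Non-Zero-Locator Bound Using Cantor Sets

### A. Cantor Sets as Holes

For integers $2\le A<B$, let
$$C_k=\Big\{\sum_{i=0}^{k-1}a_iB^i:0\le a_i<A\Big\},\qquad\Delta_k=\max C_k=(A-1)\frac{B^k-1}{B-1}.$$

**Lemma 5 (Local Ratio of a Cantor Set).** Let $s=m-\Delta_k-1\ge2$ and $H=s+C_k+m\mathbb Z$. Then
$$\kappa\le2+\frac{(A-1)B}{B-A}.$$

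*Proof.* We use (3), and may assume $j'<j''$. The set $C_k$ splits recursively into translates of $C_i$. Take the least $i\ge1$ for which $j'$ and $j''$ lie in one such block. Then $j''-j'\le\Delta_i\le(A-1)B^i/(B-1)$. Two successive nonzero positions of $T$ lie in different sub-blocks, so
$$t\ge B^{i-1}-\Delta_{i-1}\ge B^{i-1}\frac{B-A}{B-1}.$$
Substituting both estimates into (3) proves the claim. ∎

Here $\kappa+s-1\ge m-\Delta_k$. Theorems 3 and 4 therefore give
$$d\ge\frac{r(m-\Delta_k)}\kappa,\qquad\zeta(H)\le\frac{\kappa m}{m-\Delta_k}.\tag{12}$$

**Corollary 1 (Many Holes at the Cost of Two).** Let $A=2$, $B\ge4$, $k\ge1$ and $m\ge B^k$, so that $H$ has $2^k$ holes per period. Every cyclic code of length coprime to $m$ whose defining set contains a translate of $W_r$ satisfies
$$d\ge\frac{(B-2)^2}{(B-1)(3B-4)}\,mr.$$
The constant tends to $1/3$ as $B\to\infty$, and it cannot be replaced by any number greater than $1/3$.

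*Proof.* Use (12), Lemma 5 and $\Delta_k\le m/(B-1)$. Since $H$ contains two adjacent integers, $\zeta(H)\ge3$, and Theorem 4 gives the last claim. ∎

For comparison, recall Chebotarëv's theorem: all minors of the complex Fourier matrix of prime order $m$ are nonzero (see [19]). Taking norms gives the same statement in all sufficiently large characteristics. For such $m$ and $p$, the locator code of length $m$ with zeros $H$ has $d_\ell=2^k+1$. From the pattern of Corollary 1, it yields at most $\lceil m(r+1)/(2^k+1)\rceil$.

### B. Comparison with All Locator Codes

A code may also have locator codes whose length is unrelated to $m$. To cover these, we use the main theorem twice, once for each reading of Theorem 4.

**Theorem 5 (Separation).** Fix a prime $p$ and $\varepsilon>0$. For infinitely many $n$ there is a cyclic code $\mathcal C$ of length $n$ and rate at least $2/3$, over a finite field of characteristic $p$ that depends on $n$, such that:

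1. Theorem 3 gives $d=\Omega(n)$.
2. $\zeta(D_{\mathcal C})=O(n^{1/2+\varepsilon})$.
3. Every bound given by Theorem 2 is $O(n^{1/2+\varepsilon})$.

The implied constants depend only on $p$ and $\varepsilon$.

*Proof.* Let $A$ be a power of $p$ with $A^\varepsilon\ge3$. Put $B=3A$ if $p=2$, and $B=2A$ otherwise. For $k\ge1$, let $m$ be the least power of $p$ with $m\ge2B^k$, and take $H$ and $s$ from Lemma 5. The number of holes per period is $g=A^k$, and
$$m/g\le2p\cdot3^k\le2p\,m^\varepsilon.$$
If the lowest digit in which two elements of $C_k$ differ has index $i$, then their difference is not divisible by $A^{i+1}$. Hence $C_k$ is a complete residue system modulo $g$.

Put $r=m$, $L=m(m-1)+s\le m^2$ and $n=3m^2+1$. Over a field containing the $n$th roots of unity, let $\mathcal C$ have the defining set
$$D=([0,L)\setminus H)+n\mathbb Z.$$
Its rate is at least $2/3$, and $\gcd(n,m)=1$.

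*Claim 1.* Lemma 5 gives $\kappa\le2A$. By (12), $d\ge m^2/(4A)\ge n/(16A)$.

*Claim 2.* The set $D$ misses $s'=n-L\ge2n/3$ consecutive integers. Let $\kappa'$ be its local ratio with respect to $s'$. By Theorem 4, $\zeta(D)\le3\kappa'/2$. It suffices to prove
$$\kappa'\le\max\{m,\ L/g+2\}=O(m^{1+\varepsilon}).\tag{13}$$

Let $T\ne0$ have order $t\le s'/2$ and vanish on $J\setminus D$. We may assume that $J$ meets $D$. After a translation by a multiple of $n$, we have $J\subseteq[1-t,L+t-1)$. Hence $|J|+1\le L+2t$, and $T$ vanishes on $J\cap H$.

Suppose first that $T$ is nonzero somewhere on a class $j_0+m\mathbb Z\subseteq H$. The subsequence $(T_{j_0+mi})_i$ has order at most $t$. So $J$ contains at most $t-1$ members of this class, and $|J|+1\le mt$.

Suppose next that $T$ vanishes on all of $H$. Consider the sequences that vanish on $H$ and are annihilated by the minimal polynomial of $T$. They form a nonzero finite-dimensional space, on which the shift by $m$ acts invertibly. Let $T'$ be an eigenvector, with eigenvalue $\eta^m\ne0$. Since $x^m-\eta^m=(x-\eta)^m$, the polynomial $(x-\eta)^t$ annihilates $T'$.

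If $t\le g$, then $(x-\eta)^g=x^g-\eta^g$ also annihilates $T'$. As $H$ meets every class modulo $g$, this would force $T'=0$. Thus $t>g$, and $(|J|+1)/t\le L/g+2$. This proves (13).

*Claim 3.* Consider a progression modulo $n$ with at most $f$ terms outside $D$. We show that the number of its terms in $D$ is at most
$$f+\max\{L/g+1,\ (f/g+1)m\}.\tag{14}$$
After reversing it if necessary, lift it to the integers with difference $1\le u\le n/2$. Each block $[0,L)+in$ contains at most $\lceil L/u\rceil$ terms. Each fully traversed gap between blocks contains at least $\lfloor(n-L)/u\rfloor\ge\lceil L/u\rceil$ terms. So the blocks that the progression meets, except the last, contain at most $f$ terms in total.

If $u\ge g$, the last block contains at most $L/g+1$ terms. If $u<g$, then $v=\gcd(u,m)$ divides $g$. Any $m$ consecutive terms cover a coset of $v\mathbb Z/m\mathbb Z$ exactly $v$ times, and this coset contains $g/v$ holes. Thus any $m$ consecutive terms in the last block include $g$ terms outside $D$. The block then contains at most $(f/g+1)m$ terms, which proves (14).

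In Theorem 2, a translate of $U$ lies in $D$. So (14) with $f=0$ gives $|U|=O(m^{1+\varepsilon})$. A translate of $\bar V$ has fewer than $|U|$ terms outside $D$. So (14) gives $|V|=O(m^{1+2\varepsilon})=O(n^{1/2+\varepsilon})$. ∎

By Section II, the BCH bound, the HT bound and both bounds of [13] are also $O(n^{1/2+\varepsilon})$ for these codes.

### C. Cantor Sets as Defining Sets

If the Cantor set is the defining set itself, every locator code gives only a constant.

**Proposition 1 (Bounded Locator Bounds).**

1. Let $q\ge3$ be a prime power, $k\ge2$ and $n=q^k-1$. The $q$-ary cyclic code whose zeros are the exponents with base-$q$ digits in $\{0,1\}$ has $d\ge k+2$ and
$$\zeta(D_{\mathcal C})\le\frac{(q-1)(3q-4)}{(q-2)^2}.$$
This is at most 10, and it is less than 4 for $q\ge8$.
2. For every $\varepsilon>0$ and infinitely many primes $n$, there are cyclic codes of length $n$, in sufficiently large characteristic depending on $n$, with $d\ge(n/4)^{1-\varepsilon}$ and $\zeta(D_{\mathcal C})=O_\varepsilon(1)$.

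*Proof.* For the first part, take $A=2$ and $B=q$. Multiplication by $q$ modulo $n$ permutes digits cyclically, so $C_k$ defines a $q$-ary code. We have $\Delta_k=n/(q-1)$, and the estimate for $\zeta$ follows from Lemma 5 and (12) with $m=n$.

The distance bound is the standard multi-step HT argument. Let $c\in\mathcal C$ have weight $1\le w\le k+1$, and write $c(\alpha^j)$ as in (1). The polynomial
$$G(x)=\prod_{i=1}^{w-1}(x-X_i)^{q^{i-1}}$$
has all its exponents in $C_k$, so $\sum_ic_iG(X_i)=0$. But exactly one term of this sum is nonzero, a contradiction.

For the second part, take $B=2A$ with $A\ge B^{1-\varepsilon}$, and a prime $n$ between $2B^k$ and $4B^k$. Use the defining set $C_k$ over a field containing the $n$th roots of unity. In large characteristic, Chebotarëv's theorem gives $d=A^k+1$. Lemma 5 and (12) give $\zeta(D_{\mathcal C})\le4A$. ∎

## VI. Conclusion and Outlook

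For periodic patterns with a long run of zeros, the distance of the non-zero-locator code can be replaced by a local ratio, at the cost of a factor of at most $m/s$. The slope obtained from Reed–Solomon locator codes is optimal. For Cantor patterns over growing alphabets, the new bound can exceed that of every locator code by a factor of order $n^{1/2-\varepsilon}$.

We proved the converse inequality $\zeta(H)\ge\kappa$ only when an admissible sequence attains $\kappa$. We also make no comparison with the full shifting method of [9]. Further open problems are a version of Theorem 5 over a fixed alphabet and an efficient decoder that reaches half of the bound (10).
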